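# SHEARING THE LASSO: THE LARGEST ORACLE SETS UNDER NEARLY SINGULAR DESIGN

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A heavily weighted Lasso-type penalty can remove the effect of a nearly singular design at sparse parameter values. This paper determines how large the set of such favorable values can be for an arbitrary estimator, in fixed-dimensional gaussian regression with an asymptotically diagonal information matrix whose diagonal entries grow like powers of $n$. The sets that admit a faster rate of convergence are characterized exactly. The largest dimension $\Phi$ of a set with asymptotic prediction risk at most $s$ is found by equating the sum of the $\Phi$ smallest growth exponents with the sum of the $s$ largest. This bound is attained for integer $s$, and for all $s$ when the risk is averaged logarithmically over the sample size.

## 1. INTRODUCTION

Consider the linear model

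$$Y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),$$

where $\beta\in\mathbb R^d$, the dimension $d$ is fixed, and $X$ is a nonrandom $n\times d$ matrix. Knight and Fu (2000) call the design nearly singular if $C_n=X'X/n$ converges to a singular matrix $C$ and, for some $a_n\to\infty$, the matrices $a_n(C_n-C)$ converge to a limit that is positive definite on the null space of $C$. Along that null space, least squares converges only at the rate $(n/a_n)^{1/2}$.

In *Reweighting the Lasso*, cited below as RL, Radchenko gave a two-dimensional example in which a heavy weight on the penalty $\sum_j|\beta_j|^{1/2}$ restores the rate $\sqrt n$ when one coordinate of $\beta$ is zero. The gain occurs on a set of dimension one. The present paper asks how much larger this set could be made by any other penalty, or by any estimator at all.

Throughout, assume that after a fixed linear change of the parameter,

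$$\sigma^{-2}N_n^{-1}X'XN_n^{-1}\to I_d,\qquad N_n=\operatorname{diag}\big(n^{\theta_1/2},\dots,n^{\theta_d/2}\big),\tag{1}$$

where $\theta_1\ge\dots\ge\theta_d>0$. Sample sizes start from a value beyond which $X$ has full rank. A nonsingular design has all exponents equal to one. A nearly singular design with $\operatorname{rank}C=l$ and $a_n=n^{1-\theta}$, $0<\theta<1$, has $l$ exponents equal to one and $d-l$ equal to $\theta$. To see this, choose bases in the range and the null space of $C$, and note that the normalized cross terms are $O(a_n^{-1/2})$.

An estimator $T=\{T_n\}$ is any sequence of measurable functions of $Y$. Its prediction loss is $L_n=\sigma^{-2}|X(T_n-\beta)|^2$. Set $R_n^M(\beta)=\mathbb E_\beta\min(M,L_n)$, and define the asymptotic risk and the averaged risk by

$$R(T,\beta)=\sup_M\limsup_{n\to\infty}R_n^M(\beta),\qquad \overline R(T,\beta)=\sup_M\limsup_{t\to\infty}\frac1{\log t}\sum_{n\le t}\frac{R_n^M(\beta)}{n}.$$

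Note that $\overline R\le R\le\limsup_n\mathbb E_\beta L_n$. If $L_n$ has a limiting distribution, then both $R$ and $\overline R$ equal its mean. Least squares has risk $d$, and an oracle who knows a $k$-dimensional subspace containing $\beta$ has risk $k$.

For $s\in[0,d]$, $b\ge0$ and $\tau\in(0,\infty)^d$, define

$$w(s)=\max\Big\{\sum\theta_ip_i:\sum p_i\le s\Big\},\qquad h_\tau(b)=\max\Big\{\sum p_i:\sum\tau_ip_i\le b\Big\},$$

with both maxima taken over $p\in[0,1]^d$, and let

$$\Phi(s)=h_\theta(w(s)).$$

Thus the sum of the $\Phi(s)$ smallest exponents equals the sum of the $s$ largest, where fractional terms are counted proportionally. Unless all the exponents are equal, $\Phi(s)>s$ for $0<s<d$.

Section 2 shows that a design with several rates admits rough changes of variables that preserve limiting distributions but increase the dimension of sets. Section 3 contains the main result, Theorem 2: no estimator has averaged risk at most $s$ on a set of dimension greater than $\Phi(s)$, and this dimension is attained. Section 4 characterizes the sets on which the rate of convergence can be improved. For the nearly singular design above, the rate $\sqrt n$ is attainable exactly on the subsets of countable unions of Lipschitz graphs over the range of $C$. The Example returns to the estimator of RL. All the results concern fixed values of $\beta$; see Leeb and Pötscher (2008) for the price that sparse estimators pay in maximal risk.

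Le Cam (1953) showed that superefficiency in regular models is confined to Lebesgue null sets. Vovk (2009) proved countability for a scalar parameter, under a definition based on tail probabilities, and his device of testing two points at a matching sample size is used in Section 4. The information-theoretic approach of Section 3 goes back to Rissanen (1984) and Barron and Hengartner (1998). With equal exponents, the bound in Theorem 2 is a form of the inequality between information dimension and MMSE dimension (Wu and Verdú 2011), and no novelty is claimed for that case. Functions like $w$ and $h_\theta$ occur in the comparison of Euclidean and sub-Riemannian dimensions by Balogh, Tyson and Warhurst (2009). Radchenko (2008) derives mixed-rates limits for given criterion functions. To my knowledge, the size and the shape of the sets on which an arbitrary estimator can improve on mixed rates have not been determined before.

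Write $W$ for the least-squares estimator, $Z$ for a standard gaussian vector in $\mathbb R^d$, and $\rightsquigarrow$ for convergence in distribution. Along with the Euclidean norm $|x|$, use

$$\|x\|=\max_i|x_i|^{1/\theta_i},$$

so that $\|N_nx\|=\sqrt n\,\|x\|$. The same notation applies to subvectors, each coordinate keeping its own exponent. The letter $c$ stands for positive constants that may change from line to line.

Hausdorff and packing dimensions are denoted by $\dim_H$ and $\dim_P$. Three standard facts will be used (Falconer 2003, Chapters 3 and 4). First, $\dim_H\le\dim_P$. Second, a set covered by countably many sets of upper box dimension at most $q$ has $\dim_P\le q$. Third, a compact set carrying a probability measure $\mu$ with $\iint|x-x'|^{-q}\,d\mu\,d\mu<\infty$ has $\dim_H\ge q$.

## 2. SHEARS

Call a map $H:\mathbb R^d\to\mathbb R^d$ a *shear* if

$$H_i(x)=x_i+\sum_{a:\,\theta_a>\theta_i}g_{ia}(x_a),$$

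where, for each of the functions $g_{ia}:\mathbb R\to\mathbb R$, the ratio

$$\frac{|g_{ia}(y)-g_{ia}(y')|}{|y-y'|^{\theta_i/\theta_a}}\tag{2}$$

is at most $1/(2d)$ and tends to zero uniformly as $|y-y'|\to0$. Because of its triangular form, a shear is a homeomorphism that preserves Lebesgue measure. It also satisfies

$$\big|H_i(x)-H_i(x')-(x_i-x_i')\big|\le\tfrac12\|x-x'\|^{\theta_i}.\tag{3}$$

When all the exponents are equal, the only shear is the identity.

Let $e=Y-XW$ be the vector of residuals. It is independent of $W$, and its distribution does not depend on $\beta$. Given an estimator $T$, define the sheared estimator by

$$T_n^H(Y)=H\Big(T_n\big(XH^{-1}(W)+e\big)\Big).$$

**Theorem 1.**

(i) *For every shear $H$, estimator $T$ and vector $\beta$,*

$$R\big(T^H,H(\beta)\big)\le R(T,\beta),\qquad\overline R\big(T^H,H(\beta)\big)\le\overline R(T,\beta).$$

*If $N_n(T_n-\beta)$ has a limiting distribution under $\beta$, then $N_n(T_n^H-H(\beta))$ has the same limiting distribution under $H(\beta)$.*

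(ii) *Let $b>0$. Suppose that a compact set $F$ carries a probability measure $\mu$ such that, for every $b'<b$,*

$$\sup_x\mu\{x':\|x'-x\|\le\rho\}=O(\rho^{b'})\quad\text{as }\rho\to0.$$

*Then there exists a shear $H$ with $\dim_HH(F)\ge h_\theta(b)$.*

*Proof.* Fix $\beta$ and define

$$G_n(z)=N_n\big[H(\beta+N_n^{-1}z)-H(\beta)\big].$$

Each $G_n$ is a bijection that preserves Lebesgue measure. Because the ratios (2) tend to zero, $G_n(z)\to z$ uniformly on compacta. The density of $G_n^{-1}(Z)$ is $\varphi(G_n(z))$, where $\varphi$ is the density of $Z$. By Scheffé's lemma, $G_n^{-1}(Z)$ converges to $Z$ in total variation.

By (1), the distribution of $W$ under any parameter $x$ is within $o(1)$ of the distribution of $x+N_n^{-1}Z$ in total variation, and this distance does not depend on $x$. Observe that

$$H^{-1}\big(H(\beta)+N_n^{-1}Z\big)=\beta+N_n^{-1}G_n^{-1}(Z).$$

Hence the distribution of $Y^H=XH^{-1}(W)+e$ under $H(\beta)$ is within $o(1)$ of the distribution of $Y$ under $\beta$. Moreover,

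$$N_n\big(T_n^H-H(\beta)\big)=G_n\Big(N_n\big(T_n(Y^H)-\beta\big)\Big).$$

The claim about limiting distributions follows. For the risks, note that

$$\min(M,|G_n(z)|^2)\le\min(M,|z|^2)+o(1)$$

uniformly in $z$. Also, by (1), replacing $L_n$ with $|N_n(T_n-\beta)|^2$ changes the truncated loss by a uniformly $o(1)$ amount. This proves (i).

Part (ii) is proved by the energy method for gaussian images (see Kahane 1985). Let $I$ be a compact interval containing all the coordinates of all the points of $F$. Choose positive numbers $\eta_m\downarrow0$ such that $(1+\eta_1)\theta_i/\theta_a<1$ whenever $\theta_a>\theta_i$. For all such pairs $(i,a)$ and all $m\ge1$, take independent fractional Brownian motions $B_{iam}$ on $I$, with Hurst indices $(1+\eta_m)\theta_i/\theta_a$.

Let $A_{iam}$ be the Hölder norm of $B_{iam}$ of order $\theta_i/\theta_a$. By Kolmogorov's continuity theorem, $\mathbb EA_{iam}$ is finite, and the paths of $B_{iam}$ are Hölder of a strictly larger order. Choose $c_m>0$ so small that the event

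$$\Omega=\Big\{\sum_{i,a,m}c_mA_{iam}\le\frac1{2d}\Big\}$$

has positive probability and the sum has finite expectation. Set $g_{ia}=\sum_mc_mB_{iam}$ on $I$, and extend it continuously by constants outside $I$. On $\Omega$ these functions define a shear $H$. Indeed, the ratios (2) tend to zero by dominated convergence for series.

Fix $m$ and distinct points $x,x'\in F$. Let $\rho=\|x-x'\|$, and choose $a$ with $|x_a-x_a'|=\rho^{\theta_a}$. By (3), on $\Omega$ the inequality $|H(x)-H(x')|\le\delta$ is possible only if

$$\rho^{\theta_a}\le2\delta.\tag{4}$$

Condition on all the processes except the $B_{iam}$ with these values of $a$ and $m$. The differences $H_i(x)-H_i(x')$ with $\theta_i<\theta_a$ become independent gaussian variables with standard deviations $c_m\rho^{(1+\eta_m)\theta_i}$. Bound their densities to get

$$\mathbb P\big(\Omega\cap\{|H(x)-H(x')|\le\delta\}\big)\le c\prod_{i=1}^d\min\big(1,\delta\rho^{-(1+\eta_m)\theta_i}\big).\tag{5}$$

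The factors with $\theta_i\ge\theta_a$ may be included because $\rho$ is bounded, so that (4) keeps them away from zero.

Take $p\in[0,1]^d$ with $\sum\theta_ip_i<b$, and then take $m$ so large that $b'=(1+\eta_m)\sum\theta_ip_i<b$. Apply the inequality $\min(1,y)\le y^{p_i}$ to the $i$th factor in (5), and integrate:

$$\mathbb E\Big[1_\Omega\cdot(\mu\otimes\mu)\{|H(x)-H(x')|\le\delta\}\Big]\le c\,\delta^{\sum p_i}\iint\|x-x'\|^{-b'}d\mu\,d\mu.$$

The last integral is finite by the assumption on $\mu$. Sum over dyadic values of $\delta$ to see that, for each positive $q<\sum p_i$,

$$\iint|H(x)-H(x')|^{-q}\,d\mu\,d\mu<\infty\quad\text{almost surely on }\Omega.$$

Let $q$ approach $h_\theta(b)$ along a sequence, choosing $p$ accordingly. Conclude that $\dim_HH(F)\ge h_\theta(b)$ almost surely on $\Omega$. □

## 3. PREDICTION RISK

The next theorem shows that, in terms of dimension, nothing can be gained beyond what shears provide.

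**Theorem 2.** *Assume (1), and let $0\le s\le d$.*

(i) *For every estimator $T$,*

$$\dim_P\{\beta:\overline R(T,\beta)\le s\}\le\Phi(s).$$

*In particular, the same bound holds with $R$ in place of $\overline R$.*

(ii) *There exist a compact set $\Gamma$ with $\dim_H\Gamma=\Phi(s)$ and an estimator $T$ with $\overline R(T,\beta)\le s$ for all $\beta\in\Gamma$. At every $\beta\notin\Gamma$, this estimator can be made to agree with a prescribed estimator with probability tending to one.*

(iii) *If $s$ is an integer, the estimator in (ii) can be chosen so that, for all $\beta\in\Gamma$,*

$$N_n(T_n-\beta)\rightsquigarrow(Z_1,\dots,Z_s,0,\dots,0).$$

*Consequently, $L_n\rightsquigarrow\chi_s^2$ and $R(T,\beta)=s$ on $\Gamma$.*

> **Remark.** For a nonsingular design, $\Phi(k)=k$. Theorem 1(i) of RL gives risk $k$ at the vectors with $k$ nonzero coordinates, so the dimension of that set cannot be improved. For the nearly singular design of the Introduction and $1\le k\le l$,
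> $$\Phi(k)=\min\{k/\theta,\ k+(1-\theta)(d-l)\}>k.$$
> For non-integer $s$, sharpness is claimed only for the averaged risk.

The proof uses an elementary covering bound.

**Lemma 1.** *Suppose that, as $\rho\to0$, a bounded set $F$ can be covered by $O(\rho^{-b})$ coordinate boxes whose $i$th sides are $O(\rho^{\tau_i})$. Then the upper box dimension of $F$ is at most $h_\tau(b)$.*

*Proof.* If $b\ge\sum\tau_i$, then $h_\tau(b)=d$. Otherwise, a maximizer $p$ in the definition of $h_\tau(b)$ is obtained by filling the coordinates in increasing order of $\tau_i$ until $\sum\tau_ip_i=b$. Thus there is a $\tau_*>0$ such that $p_i=1$ when $\tau_i<\tau_*$, and $p_i=0$ when $\tau_i>\tau_*$. Cover each box by cubes with side $\rho^{\tau_*}$. The total number of cubes is $O(\rho^{-\kappa})$, where

$$\kappa=b+\sum(\tau_*-\tau_i)_+=\tau_*\sum p_i=\tau_*h_\tau(b).\qquad\square$$

*Proof of Theorem 2.* For part (i), assume $s<d$, because $\Phi(d)=d$. Fix $\varepsilon>0$, choose $K$ with $9\,\mathbb E|Z|^21\{|Z|>K\}\le\varepsilon$, and set $M=9K^2$.

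First pass to a model with a continuous sample size and an untruncated loss. For real $y\ge1$, let $W_y=\beta+N_y^{-1}Z$. For $y\in[n,n+1)$, define $S_y=T_n(XW_y+e)$, where $e$ is an independent copy of the residual vector. Use $S_y=W_y$ on the initial range where $T_n$ is not defined. The total variation distance between $W_y$ and $W$ tends to zero, so uniformly in $\beta$,

$$\mathbb E_\beta\min\big(M,|N_y(S_y-\beta)|^2\big)=R_n^M(\beta)+o(1).$$

Let $\widetilde S_y=S_y$ if $|N_y(S_y-W_y)|\le2K$, and let $\widetilde S_y=W_y$ otherwise. When $|Z|\le K$, both cases give

$$|N_y(\widetilde S_y-\beta)|^2\le\min\big(M,|N_y(S_y-\beta)|^2\big).$$

When $|Z|>K$, the left-hand side is at most $9|Z|^2$. Therefore, uniformly in $\beta$,

$$\mathbb E_\beta|N_y(\widetilde S_y-\beta)|^2\le R_n^M(\beta)+\varepsilon+o(1).$$

The set $\{\overline R\le s\}$ is covered by the sets

$$F_j=\Big\{\beta:\ |\beta|\le j,\ \ \sum_{n\le t}R_n^M(\beta)/n\le(s+\varepsilon)\log t\ \text{ for all }t\ge j\Big\},\qquad j\ge2.$$

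Fix a nonempty $F_j$. For all large $t$,

$$\sup_{\beta\in F_j}\int_1^t\mathbb E_\beta|N_y(\widetilde S_y-\beta)|^2\,\frac{dy}y\le(s+3\varepsilon)\log t.\tag{6}$$

Let $\nu$ be the number of boxes $N_t^{-1}(z+[0,1)^d)$, $z\in\mathbb Z^d$, that meet $F_j$. Select one point of $F_j$ in each of them, and let $\pi$ be the uniform distribution on the selected points. Draw $\beta$ from $\pi$, independently of $Z$, and define

$$V_i(y)=y^{\theta_i}\,\mathbb E\big(\beta_i-\mathbb E[\beta_i\mid W_y]\big)^2,\qquad J(y)=-\mathbb E\log\int\exp\big(-\tfrac12|N_y(\beta-x)+Z|^2\big)\,\pi(dx).$$

The posterior mean has the smallest Bayes risk. Compare it with $W_y$, and then with $\widetilde S_y$ using (6), to get

$$0\le V_i\le1,\qquad\int_1^t\sum_iV_i(y)\,\frac{dy}y\le(s+3\varepsilon)\log t.\tag{7}$$

These quantities are linked by the identity

$$yJ'(y)=\tfrac12\sum_i\theta_iV_i(y),\tag{8}$$

a version of the formula of Guo, Shamai and Verdú (2005). To verify it, regard $J$ as a function of the diagonal entries $r_i=y^{\theta_i/2}$ of $N_y$. Let $\widehat x_i$ and $\varsigma_i^2$ be the posterior mean and variance of the $i$th coordinate. Because $\pi$ has finite support, differentiation under the expectation is allowed and gives

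$$\frac{\partial J}{\partial r_i}=r_i\,\mathbb E(\beta_i-\widehat x_i)^2+r_i\,\mathbb E\varsigma_i^2-\mathbb EZ_i\widehat x_i.$$

Since $\partial\widehat x_i/\partial Z_i=r_i\varsigma_i^2$, gaussian integration by parts cancels the last two terms. The chain rule yields (8).

By Jensen's inequality, $J(1)\le(4j^2+d)/2$. The points $N_tx$, for $x$ in the support of $\pi$, lie in distinct unit lattice cubes. The integral in the definition of $J(t)$ is therefore at most $c/\nu$, with $c$ depending only on $d$, and so $J(t)\ge\log(\nu/c)$.

Set $\theta_*=\theta_{\lfloor s\rfloor+1}$, and note that $w(s)=\theta_*s+\sum(\theta_i-\theta_*)_+$. The bounds $0\le V_i\le1$ imply

$$\sum\theta_iV_i\le\theta_*\sum V_i+\sum(\theta_i-\theta_*)_+.$$

Integrate (8) and use (7) to conclude that

$$\log\nu\le O(1)+\tfrac12\big[w(s)+3\theta_*\varepsilon\big]\log t.$$

Apply Lemma 1 with $\rho=t^{-1/2}$. Every $F_j$ has upper box dimension at most $h_\theta(w(s)+3\theta_*\varepsilon)$. The function $h_\theta$ is continuous, so letting $\varepsilon\to0$ proves (i).

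It remains to construct $\Gamma$. If $s$ is an integer, take $F=[0,1]^s\times\{0\}^{d-s}$ with the uniform measure $\mu$. Let the estimator $T^0$ keep the first $s$ coordinates of $W$ and set the others to zero. At each point of $F$ it has the limiting distribution stated in (iii).

Suppose that $s=k+q$, where $k$ is an integer and $0<q<1$. Set $e_m=m^2+q(2m+1)$, and let $\mathcal D$ be the set of integers in $\bigcup_{m\ge1}[m^2,e_m)$. Define

$$Q=\Big\{\sum_{j\in\mathcal D}\xi_j2^{-j}:\ \xi_j\in\{0,1\}\Big\},\qquad F=[0,1]^k\times Q\times\{0\}^{d-k-1}.$$

Let $\mu$ be the product of Lebesgue measure on $[0,1]^k$ and the measure on $Q$ with independent fair digits. Because $\mathcal D$ has density $q$, the latter measure gives mass at most $2^{-qj+o(j)}$ to every interval of length $2^{-j}$.

Write $n^{-\theta_{k+1}/2}=2^{-j_n}$, and call $n$ *quiet* if

$$e_m+\sqrt m\le j_n\le(m+1)^2-\sqrt m$$

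for some $m$. Because $j_n$ is proportional to $\log n$, the quiet integers have logarithmic density $1-q$. Let $T^0$ keep the first $k+1$ coordinates of $W$ and set the others to zero, except that for quiet $n$ it rounds coordinate $k+1$ to the nearest multiple of $2^{-\lceil e_m\rceil}$.

Along quiet $n$, each point of $Q$ is within $2^{1-(m+1)^2}=o(2^{-j_n})$ of such a multiple. The least-squares error in this coordinate is $O_p(2^{-j_n})=o_p(2^{-\lceil e_m\rceil})$. Rounding thus finds that multiple with probability tending to one, and the normalized error of coordinate $k+1$ is $o_p(1)$. It follows that for $\beta\in F$,

$$\overline R(T^0,\beta)\le(1-q)k+q(k+1)=s.$$

In both cases, if $s>0$, the measure $\mu$ satisfies the condition of Theorem 1(ii) with $b=w(s)$. Let $H$ be the shear provided by that theorem, or the identity if $s=0$, and set $\Gamma=H(F)$. Then $\dim_H\Gamma\ge\Phi(s)$. By Theorem 1(i), the estimator $(T^0)^H$ has the required behavior on $\Gamma$. Part (i) now gives $\dim_H\Gamma=\Phi(s)$.

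Finally, follow Hodges: use $(T^0)^H$ when $\min_{x\in\Gamma}|N_n(W-x)|\le\log n$, and use the prescribed estimator otherwise. Since $\Gamma$ is closed, the probability of this event tends to one on $\Gamma$ and to zero off $\Gamma$. Neither truncated risks nor limiting distributions on $\Gamma$ are affected. □

## 4. RATES OF CONVERGENCE

A small prediction risk does not imply a fast rate for $\beta$ itself. The sets on which a given rate is possible can be described exactly. For an integer $l$ with $1\le l<d$, split the parameter as $\beta=(u,v)\in\mathbb R^l\times\mathbb R^{d-l}$.

**Theorem 3.** *Assume (1). Let $\theta_d<\alpha\le\theta_1$, let $l$ be the number of exponents with $\theta_i\ge\alpha$, and let $E\subset\mathbb R^d$. There exists an estimator satisfying*

$$n^{\alpha/2}(T_n-\beta)=O_p(1)\quad\text{at every }\beta\in E$$

*if and only if $E$ is covered by the graphs of countably many functions $f:\mathbb R^l\to\mathbb R^{d-l}$, each satisfying, for some constant $K_f$,*

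$$|f(u)-f(u')|\le K_f\|u-u'\|^\alpha.\tag{9}$$

*The largest Hausdorff dimension and the largest packing dimension of such a set both equal $h_\tau(\theta_1+\dots+\theta_l)$, where $\tau_i=\max(\theta_i,\alpha)$.*

> **Remark.** For $\alpha=\theta_1$, condition (9) says that $f$ is Lipschitz, and the largest dimension is $l$. For the nearly singular design of the Introduction, the rate $\sqrt n$ can therefore be restored only on sets of dimension at most $\operatorname{rank}C$.

*Proof.* Suppose that the estimator exists. Then $E$ is covered by the sets

$$E_j=\big\{\beta:\ \mathbb P_\beta\{|T_n-\beta|\le jn^{-\alpha/2}\}\ge3/4\ \text{ for all }n\ge j\big\}.$$

Take $\beta,\beta'\in E_j$ with $\delta=|v-v'|>0$, and let $n$ be the smallest integer with $n^{\alpha/2}\delta>2j$. There is a $\delta_j>0$ such that $\delta\le\delta_j$ makes $n$ large enough to guarantee

$$n\ge j,\qquad n^{\alpha/2}\delta\le3j,\qquad n^{\theta_{l+1}/2}\delta\le\tfrac14,\qquad|X(\beta-\beta')|\le2\sigma|N_n(\beta-\beta')|.$$

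The third inequality uses $\theta_{l+1}<\alpha$.

The balls of radius $jn^{-\alpha/2}$ around $\beta$ and $\beta'$ are disjoint, so the total variation distance between $\mathbb P_\beta$ and $\mathbb P_{\beta'}$ is at least $1/2$. For gaussian errors this distance is at most $|X(\beta-\beta')|/(2\sigma)$. Hence $|N_n(\beta-\beta')|\ge1/2$. The last $d-l$ coordinates of this vector have length at most $1/4$, so the first $l$ have length at least $1/4$. Deduce that $\sqrt n\,\|u-u'\|\ge c$, and therefore

$$|v-v'|\le3jn^{-\alpha/2}\le3jc^{-\alpha}\|u-u'\|^\alpha.$$

Partition $E_j$ into countably many pieces of diameter at most $\delta_j$. Each piece is the graph of a function that satisfies (9) on a subset of $\mathbb R^l$. Because $\alpha\le\theta_i$ for $i\le l$, the quantity $\|u-u'\|^\alpha$ is a metric. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane 1934). Extend each coordinate to complete the proof of necessity.

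For sufficiency, consider any sequence of nonempty closed sets $F_1,F_2,\dots$. Find the first $j\le n$ for which

$$\min_{x\in F_j}|N_n(W-x)|\le\log n,$$

and let $T_n$ be a measurably chosen minimizer. Set $T_n=W$ if there is no such $j$. This estimator is consistent at every $\beta$. If $F_j$ is the first set that contains $\beta$, then the finitely many earlier sets are at a positive distance from $\beta$, and $j$ is selected with probability tending to one. On that event $|N_n(T_n-\beta)|\le2|N_n(W-\beta)|$. Thus

$$\mathbb P_\beta\{T_n\in F_j\}\to1,\qquad\|T_n-\beta\|=O_p(n^{-1/2}).\tag{10}$$

Take the sets $F_j$ to be the given graphs. Then (9) and (10) yield the rate $n^{\alpha/2}$.

Turn to the dimension, and set $b=\theta_1+\dots+\theta_l$. By (9), a bounded part of a graph is covered by $O(\rho^{-b})$ boxes with sides $O(\rho^{\tau_i})$. Lemma 1 gives $\dim_PE\le h_\tau(b)$.

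Theorem 1(ii) is a purely geometric statement, so it can be applied with the exponents $\tau$ in place of $\theta$. Take $F=[0,1]^l\times\{0\}^{d-l}$ to obtain a set $H(F)$ of Hausdorff dimension at least $h_\tau(b)$. If $x,x'\in F$ and $\|x-x'\|=\rho$, then (3) gives $|H_a(x)-H_a(x')|\ge\rho^{\theta_a}/2$ for some $a\le l$, and $|H_i(x)-H_i(x')|\le\rho^\alpha/2$ for all $i>l$. Hence $H(F)$ lies on a graph satisfying (9). □

The last theorem treats the case in which the slow coordinates need only be estimated faster than by least squares, with no specified rate. Call a set $F$ *flat* at $(u,v)$ if, for every $\varepsilon>0$, all points $(u',v')\in F$ sufficiently close to $(u,v)$ satisfy $\|v'-v\|\le\varepsilon\|u'-u\|$.

**Theorem 4.** *Assume (1), and let $1\le l<d$ and $E\subset\mathbb R^d$. There exists an estimator satisfying*

$$n^{\theta_i/2}(T_{n,i}-\beta_i)=o_p(1)\quad\text{for all }i>l,\text{ at every }\beta\in E,$$

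*if and only if $E$ is covered by countably many closed sets $F_j$ such that each $F_j$ is flat at every point of $E\cap F_j$. The largest Hausdorff dimension and the largest packing dimension of such a set $E$ both equal $\Phi(l)$.*

*Proof.* Sufficiency follows from (10) and the definition of flatness. For necessity, let $D_nx$ denote the last $d-l$ coordinates of $N_nx$, and define

$$F_j=\big\{\beta:\ \mathbb P_\beta\{|D_n(T_n-\beta)|\le1\}\ge1/2\ \text{ for all }n\ge j\big\}.$$

These sets cover $E$. For fixed $n$, the probability in the definition is upper semicontinuous in $\beta$, by Fatou's lemma and the continuity of $\mathbb P_\beta$ in total variation. Hence each $F_j$ is closed.

Suppose that $F_j$ is not flat at some $\beta=(u,v)\in E\cap F_j$. Then there are $\varepsilon>0$ and points $\beta^m=(u^m,v^m)\to\beta$ in $F_j$ with $\|v^m-v\|>\varepsilon\|u^m-u\|$. Let $n_m$ be the smallest integer $n$ for which $|D_n(\beta^m-\beta)|\ge3$. Then $n_m\to\infty$, and minimality implies that $\sqrt{n_m}\,\|v^m-v\|$ is bounded. So is $\sqrt{n_m}\,\|u^m-u\|$, and consequently so is $N_{n_m}(\beta^m-\beta)$.

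By (1), the gaussian distributions of $Y$ under $\beta^m$ and $\beta$, at the sample sizes $n_m$, are contiguous. The convergence $D_{n_m}(T_{n_m}-\beta)\to0$ in probability holds under $\beta$, and so it also holds under $\beta^m$. It follows that

$$\mathbb P_{\beta^m}\{|D_{n_m}(T_{n_m}-\beta^m)|\le1\}\to0,$$

which contradicts $\beta^m\in F_j$.

Replacing the first $l$ coordinates of $T_n$ with those of $W$ produces an estimator with risk $l$ on $E$. Theorem 2(i) gives $\dim_PE\le\Phi(l)$, and Theorem 2(iii) shows that this dimension is attained. □

**Example.** Consider the setting of the example in RL, with gaussian errors. There $d=2$, the matrix $C_n$ has unit diagonal and off-diagonal entries $1-c_0/a_n$, and $\widehat\beta_n$ minimizes the residual sum of squares plus the penalty $n^{1/4}(|\beta_1|^{1/2}+|\beta_2|^{1/2})$. Take $a_n=n^{1-\theta}$ with $1/2<\theta<1$. Condition (1) holds with the exponents $(1,\theta)$ in the coordinates

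$$u=(\beta_1+\beta_2)/\sigma,\qquad v=(c_0/2)^{1/2}(\beta_1-\beta_2)/\sigma.$$

Radchenko proved that when $\beta_1=0$ and $\beta_2\ne0$, the first coordinate of $\widehat\beta_n$ vanishes with probability tending to one, while the sum of the coordinates has the same limit as under least squares. At these points $\widehat\beta_n$ has the rate $\sqrt n$, and $L_n\rightsquigarrow\chi_1^2$.

The rate statement cannot be extended to a set of larger dimension. By Theorem 3, the rate $\sqrt n$ is attainable exactly on the sets covered by countably many curves along which $\beta_1-\beta_2$ is a Lipschitz function of $\beta_1+\beta_2$. For the slower rates $n^{\alpha/2}$ with $\theta<\alpha<1$, the largest dimension is $2-\alpha$.

The prediction statement can be extended. Apply Theorem 1 to the segment $\{\beta_1=0,\ 1\le\beta_2\le2\}$, with its uniform measure and $b=1$. It provides a shear $H(u,v)=(u,v+g(u))$ for which the sheared Lasso-type estimator $\widehat\beta_n^H$ satisfies $L_n\rightsquigarrow\chi_1^2$ at every point of a curve of dimension $\Phi(1)=2-\theta$. By Theorem 2, no estimator has risk at most one on a set of larger dimension.

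## REFERENCES

Balogh, Z. M., J. T. Tyson, and B. Warhurst (2009). Sub-Riemannian vs. Euclidean dimension comparison and fractal geometry on Carnot groups. *Advances in Mathematics 220*, 560–619.

Barron, A. and N. Hengartner (1998). Information theory and superefficiency. *Annals of Statistics 26*, 1800–1825.

Falconer, K. (2003). *Fractal Geometry: Mathematical Foundations and Applications* (2nd ed.). Wiley.

Guo, D., S. Shamai, and S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory 51*, 1261–1282.

Kahane, J.-P. (1985). *Some Random Series of Functions* (2nd ed.). Cambridge University Press.

Knight, K. and W. Fu (2000). Asymptotics for lasso-type estimators. *Annals of Statistics 28*, 1356–1378.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *University of California Publications in Statistics 1*, 277–330.

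Leeb, H. and B. M. Pötscher (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *Journal of Econometrics 142*, 201–211.

McShane, E. J. (1934). Extension of range of functions. *Bulletin of the American Mathematical Society 40*, 837–842.

Radchenko, P. Reweighting the Lasso. Manuscript, University of Chicago.

Radchenko, P. (2008). Mixed-rates asymptotics. *Annals of Statistics 36*, 287–309.

Rissanen, J. (1984). Universal coding, information, prediction, and estimation. *IEEE Transactions on Information Theory 30*, 629–636.

Vovk, V. (2009). Superefficiency from the vantage point of computability. *Statistical Science 24*, 73–86.

Wu, Y. and S. Verdú (2011). MMSE dimension. *IEEE Transactions on Information Theory 57*, 4857–4879.
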